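# Learning quantum graph states without quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit graph state with an unknown $d$-regular graph can be learned from $O(d\log n)$ copies by measuring pairs of copies, and from $O(d^2\log n)$ copies by nonadaptive product measurements. We prove that the second bound is nearly optimal among all algorithms that measure one copy at a time. For large $d$ and $\log n\ge d^{14}$, every such algorithm needs $\Omega(d^2\log n/\log^2 d)$ copies, even if its measurements are adaptive and arbitrarily entangled within each copy. The bound persists with $\gamma n$ qubits of quantum memory, where $\gamma>0$ depends only on $d$. Below the bound, the success probability is at most $n^{-\gamma n}$. Adaptivity, which replaces quantum memory in learning general stabilizer states, therefore cannot replace it at bounded degree.

## I. Introduction

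Tomography of an arbitrary pure state of $n$ qubits consumes exponentially many copies [1], whereas Bell sampling identifies a stabilizer state from $O(n)$ copies [2]. Bell sampling acts on two copies at once, so one copy must be stored while the next is prepared. For several learning tasks such a quantum memory is indispensable [3]. For general stabilizer states it is not. Nonadaptive algorithms need $\Omega(n^2)$ copies without memory [4] and $\Theta(n^2/q)$ copies with $q$ qubits of memory [5], but Bittel, Eisert, Gong, Mele and Schatzki showed that $O(n)$ adaptive single-copy measurements suffice [6].

Far fewer copies are needed for graph states of bounded degree $d$. Montanaro and Shao learn them from $O(d\log n)$ copies by Bell sampling [7]. Ouyang and Tomamichel showed that this is optimal for $d$-regular graphs, and gave a nonadaptive algorithm with product measurements that uses
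$$N=O(d^2\log n) \tag{1}$$
copies [8]. They asked whether the quadratic dependence on $d$ is necessary, and whether adaptivity helps. De Francesco proved that (1) is tight for nonadaptive single-qubit Pauli measurements when $d^3\ln n\le n$ [9]. He also found that adaptivity helps on a family of bipartite graphs, and left the adaptive problem for regular graphs open. In view of [6], one might expect adaptive entangled measurements on single copies to match Bell sampling.

In this paper we show that they do not. For large $d$ and $\log n\ge d^{14}$, every adaptive single-copy algorithm for $d$-regular graph states needs
$$N=\Omega\!\left(\frac{d^2\log n}{\log^2 d}\right) \tag{2}$$
copies, even with a quantum memory whose size is a small $d$-dependent fraction of $n$ (Theorem 8). For fixed degree and large $n$, this answers both questions of [8] up to a factor $\log^2 d$, in a model much stronger than the one asked about. The gap between (1) and Bell sampling is thus due to quantum memory.

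An adaptive algorithm can undo the edges that it has learned and then extract more information from each copy. We must therefore control where its information lies, as well as how much it has. We show that the information is concentrated on a small set of vertices, and that the other qubits still look dephased. The edges among those other qubits then remain unknown, and an uncertainty relation (Lemma 2) limits what the next copy reveals.

Several tools come from earlier work. The selection of the small set adapts density restoration from communication complexity and cryptography [10], [11]. Conditioning on an unlikely event at a cost in relative entropy is a standard route to strong converses [12]. Collision probabilities and squared Pauli coefficients appear in the single-copy lower bounds of [3], [4]. The comparison of shuffles with independent samples is the method of types, also used in [9]. Replacing a small quantum register by a maximally mixed state is likewise standard [13].

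## II. Preliminaries

Logarithms are in base two. Implicit constants are absolute, and $d$ exceeds a sufficiently large absolute constant. We write $G_{n,d}$ for the set of $d$-regular graphs on $n$ labelled vertices, and assume that $nd$ is even.

For a graph $g$, the state $|g\rangle$ is obtained from a product of $|+\rangle$ states by applying a controlled phase gate on each edge. We write $g[U]$ for the subgraph induced on $U$, and $\pi_U$ for the maximally mixed state on $U$.

Let $g$ have vertex set $U$ and adjacency matrix $A$ over $\mathbb F_2$. The states $|g,a\rangle=Z^a|g\rangle$, for $a\in\mathbb F_2^U$, form an orthonormal basis. The operator $X^xZ^{Ax}$ has eigenvalue $\pm(-1)^{a\cdot x}$ on $|g,a\rangle$, with a sign that does not depend on $a$. For a density matrix $\sigma$, Parseval's identity gives
$$K(\sigma,g):=2^{|U|}\sum_a\langle g,a|\sigma|g,a\rangle^2=\sum_x|\mathrm{Tr}(\sigma X^xZ^{Ax})|^2 \tag{3}$$
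and
$$\sum_{x,a}|\mathrm{Tr}(\sigma X^xZ^a)|^2=2^{|U|}\,\mathrm{Tr}\,\sigma^2\le 2^{|U|}. \tag{4}$$

A *single-copy algorithm* measures its $t$th copy with an arbitrary POVM $\{M_y\}$ and obtains an outcome $y_t$. The POVM may depend on $y_{<t}$, and we suppress this dependence. Outcome sets are finite, and private randomness is absorbed into the POVMs. An algorithm *with $q$ qubits of memory* instead applies an arbitrary instrument to the fresh copy and a $q$-qubit register, and keeps the outcome and the register. Computation and classical memory are unrestricted.

We use two elementary inequalities. Data processing for the relative entropy gives, for every event $\mathcal A$,
$$P'(\mathcal A)\le\frac{D(P'\|P)+1}{\log(1/P(\mathcal A))}. \tag{5}$$
For $0\le M\le I$ and any vectors $\phi,\psi$,
$$\langle\phi|M|\phi\rangle\le2\langle\psi|M|\psi\rangle+2\|\phi-\psi\|^2. \tag{6}$$

## III. A hard family of graph states

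### A. Construction

Assume that $\log n\ge d^{14}$. Let $k$, $\nu$ and $s_1$ be the largest powers of two with
$$k\le d/5,\qquad \nu\le\tfrac12\log n,\qquad s_1\le \frac{n}{16kd}.$$
Put $\Lambda=k^7+1$, $s_\ell=2^{1-\ell}s_1$ and $w=2(\log k)/k$. Then $\nu\ge k^{14}$, and $2^\nu\le s_\ell\le2^{4\nu}$ for $1\le\ell\le\Lambda$.

The vertex set $V$ has $\Lambda$ *levels*. Level $\ell$ consists of $2k$ *blocks* of size $s_\ell$. We list the blocks as $B_1,B_2,\dots$ in order of level. Subscripts such as $B_{<i}$ denote unions.

Every vertex is the source of $k$ labelled *internal pointers*, with targets in its own block. Outside the last level, it also has $k$ labelled *forward pointers*, with targets in the next level. All targets are independent and uniform. We write $H_i$ and $F_i$ for the internal and forward pointers of $B_i$, and $\omega$ for all pointers. Two distinct vertices are adjacent in $g=g(\omega)$ when an odd number of pointers joins them.

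The forward pointers will mask the internal edges, and the internal edges will limit the rate at which forward pointers are learned. The last level has no mask, which is why the levels shrink.

A level with block size $s$ is *good* if the following conditions hold. The second and third are omitted for the last level.

- **(G1)** In each block, every vertex receives exactly $k$ internal pointers. For every set $W$ of at least $ws$ vertices of the block, fewer than $ws$ vertices of the block have no internal pointer into $W$.
- **(G2)** The $ks$ forward pointers of each block hit each of the $ks$ vertices of the next level exactly once.
- **(G3)** If $W$ contains at most $1/8$ of the next level, then at most $1/16$ of the vertices of this level have more than $k/2$ forward pointers into $W$.
- **(G4)** Every vertex has a prescribed degree in the subgraph of $g$ induced on its block.

Different levels are good independently. Lemma 1 bounds the cost of these conditions and makes the graph regular.

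**Lemma 1.** The prescribed degrees can be chosen so that level $\ell$ is good with probability at least $2^{-7k^2s_\ell}$. Moreover, after $n-|V|$ new vertices are added, there is a fixed set of edges whose union with $g$ belongs to $G_{n,d}$ whenever all levels are good.

*Proof.* Write $s=s_\ell$. Condition on (G2), and on the event that the $j$th internal pointers of each block form a permutation for every $j\le k$. Since $r!/r^r\ge e^{-r}$, this has probability at least $e^{-4k^2s}$. Under this conditioning, union bounds show that (G1) and (G3) fail with probabilities at most
$$2k\binom{s}{ws}^2(1-w)^{kws}\quad\text{and}\quad 2^{3ks}\big(2^k8^{-k/2}\big)^{ks/8},$$
respectively. Both are below $1/4$. There are at most $(2k+1)^{2ks}$ internal degree sequences, and we prescribe the one that is most likely given (G1)–(G3). This proves the first claim.

If all levels are good, then $g$ has a fixed degree sequence with maximum at most $5k\le d$. Also $|V|$ is even and at most $n/(4d)$. Hence $\delta=\sum_{v\in V}(d-\deg v)$ is even and at most $n/4$. Place a fixed $d$-regular graph on the new vertices. It has a matching of size at least $(n-|V|)/4\ge\delta/2$. Delete $\delta/2$ edges of this matching. Join each of their endpoints to one vertex of $V$, so that each $v\in V$ gains $d-\deg v$ edges. ∎

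The padded state is the image of $|g\rangle$ under a fixed isometry. It therefore suffices to prove a lower bound for learning $g$.

For $C\subseteq V$, let $\omega_C$ record the target of every pointer that starts or ends in $C$, and mark all other pointers as *hidden*. Given $\omega_C$, the hidden targets are independent, and each is uniform on its original range with $C$ removed.

### B. An uncertainty relation

Lemma 2 says that a fixed state has nearly maximal collision entropy in the graph basis of a block. The exceptional probability has exponent of order $s\log s$ for fixed $k$. This will allow the state to depend on substantial information about the graph.

**Lemma 2.** Let $B$ be a block of size $s$, let $C\subseteq V$ and $U=B\setminus C$, and put
$$\alpha=ws\log k=2s(\log k)^2/k.$$
Fix $\omega_C$ and a density matrix $\sigma$ on $U$. Conditionally on $\omega_C$, the probability that $B$ satisfies (G1) and $K(\sigma,g[U])>2^\alpha$ is at most $2^{-s\nu/k^2}$.

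*Proof.* In this proof, a pointer means a hidden internal pointer of $B$, and a configuration is a choice of targets for these pointers. The adjacency matrix of $g[U]$ satisfies
$$(Ax)_v=\sum_{v\to v'}x_{v'}+\sum_{v'\to v}x_{v'}. \tag{7}$$
Let $\mathcal M$ be the set of configurations in the statement, and suppose that its density exceeds $2^{-s\nu/k^2}$.

Given a colouring of $U$, call two configurations equivalent if

- each pointer has a target of the same colour in both, and
- each vertex receives the same number of pointers from each colour in both.

For every $j\ge0$, we construct a colouring by $2j$ bits and an equivalence class $\mathcal K$ in which $\mathcal M$ has density greater than $2^{jws-s\nu/k^2}$. For large $j$ this is a contradiction. The case $j=0$ follows by averaging.

Suppose that the construction has reached $j$, so that $j<\nu/(2k\log k)$. The *type* of a vertex consists of its colour and the multiset of source colours of the pointers that it receives. Types are the same throughout $\mathcal K$. Since $\mathcal K$ meets $\mathcal M$, each vertex receives at most $k$ pointers. The number of pairs consisting of a type and a colour is therefore at most
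$$(4^j+1)^{k+2}\le2^{\nu/2}\le\sqrt s.$$

Call $x\in\mathbb F_2^U$ *tame* if it differs in fewer than $ws$ places from a vector that is constant on each type. There are at most $2^{\sqrt s}(e/w)^{ws}\le2^{\alpha-1}$ tame vectors, and each contributes at most $1$ to (3). Average (3) over $\mathcal M\cap\mathcal K$ and apply (4) to the other terms. We obtain a vector $x$ that is not tame and a vector $a$ such that
$$\Pr_{\mathcal M\cap\mathcal K}[Ax=a]>2^{\alpha-1-|U|}\ge2^{5ws-|U|}. \tag{8}$$

As $x$ is not tame, there is a set $W\subseteq U$ of size $2ws$ that contains, within each type, equally many zeros and ones of $x$. Let $\mathcal X$ consist of the configurations in $\mathcal K$ for which $Ax=a$ and fewer than $ws$ vertices of $U$ have no pointer into $W$. We claim that
$$|\mathcal X|\le2^{4ws-|U|}|\mathcal K|. \tag{9}$$

Take a uniform configuration in $\mathcal K$. Condition on which pointers end in $W$, on the types of their targets, and on the targets of all other pointers. Group the pointers into $W$ by source colour and target type. Within each group, the assignment of targets is uniform, subject to every vertex of that type in $W$ receiving the same prescribed number of pointers. Different groups are independent.

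The values of $x$ at the targets of a group thus form a uniform balanced string of length at most $ks$. Any event concerning all these bits has probability at most $(ks+1)^{\sqrt s}\le2^{ws}$ times its probability for independent fair bits. By (7), for $v\notin W$ the coordinate $(Ax)_v$ is a constant plus the sum of the bits of its own pointers into $W$. If the conditioning is compatible with $\mathcal X$, at least $|U|-3ws$ such vertices have a pointer into $W$. Their sums involve disjoint sets of bits, which proves (9).

By (G1), $\mathcal X$ contains every configuration counted in (8). Hence the density of $\mathcal M$ in $\mathcal X$ is at least $2^{ws}$ times its density in $\mathcal K$. Append the bits $x_v$ and $\mathbf 1[v\in W]$ to the colour of each $v$. By (7), $\mathcal X$ is a union of classes for the new colouring. One of these classes has the density required for $j+1$. ∎

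## IV. Learning without quantum memory

Fix a single-copy algorithm without memory that uses $T$ copies, where we set
$$T=\left\lfloor\frac{k^2\nu}{2^{12}\log^2k}\right\rfloor,\qquad\lambda=\frac{k\nu}{8},\qquad \tau_\ell=\max\left\{0,\;T-\frac{(\ell-1)\nu}{k^5}\right\}.$$
We call $\tau_\ell$ the *deadline* of level $\ell$, and control that level only up to this time. Note that $\tau_1=T$ and $\tau_\Lambda=0$. Let $P$ be the joint law of $(\omega,y_{\le T})$, without conditioning on goodness.

Let $\rho_C$ be the state obtained from $|g\rangle$ by dephasing all qubits outside $C$ in the computational basis. Let $J_C$ be the isometry that appends $|+\rangle$ states on $C$ and applies the controlled phase gates of the edges touching $C$. Then
$$|g\rangle=J_C|g[V\setminus C]\rangle,\qquad\rho_C=J_C\,\pi_{V\setminus C}\,J_C^\dagger.$$
Both $J_C$ and $\rho_C$ depend only on $\omega_C$. Since dephasing is an average over Pauli $Z$ operators,
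$$\rho_{C'}\le2^{|C'\setminus C|}\rho_C\qquad(C\subseteq C'). \tag{10}$$

For each fixed set $C$, define the random variables
$$L_t(C)=\prod_{t'\le t}\mathrm{Tr}(M_{y_{t'}}\rho_C),\qquad Q^i_t(C)=P(y_{\le t}\mid\omega_C,H_i).$$
The first is the likelihood of the outcomes for dephased copies. The second is their true likelihood given $\omega_C$ and $H_i$.

### A. Algorithm

The following procedure selects the vertices that we regard as learned. It is used only in the analysis. Ties are broken by a fixed rule.

**Function** Expose$(\omega,y_{\le T})$

**Input:** The pointers and the outcomes.

**Output:** A set $S_i\subseteq B_i$ for each block.

1. Set $S_i=\emptyset$ for the blocks of the last level.
2. **For** the other blocks $B_i$, in decreasing order of $i$
3. &emsp;Let $\ell$ be the level of $B_i$, and set $C=B_{<i}\cup S_{>i}$ and $t_0=0$.
4. &emsp;Let $S_i^0$ be the set of vertices of $B_i$ with more than $k/2$ forward pointers into $S_{>i}$.
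5. &emsp;**For** $r=1:k$
6. &emsp;&emsp;Set $t_r=\min\{r\lambda/2,\tau_\ell\}$.
7. &emsp;&emsp;Let $S_i^r$ maximize $\log Q^i_{t_r}(C\cup S)-\lambda|S|$ over $S_i^{r-1}\subseteq S\subseteq B_i$.
8. &emsp;**EndFor**
9. &emsp;Set $S_i=S_i^k$.
10. **EndFor**

We have $t_k=\tau_\ell$. The maximization gives
$$\lambda|S_i^r\setminus S_i^{r-1}|\le\log\frac{Q^i_{t_r}(C\cup S_i^r)}{Q^i_{t_r}(C\cup S_i^{r-1})}. \tag{11}$$

It also shows that the remaining forward pointers are hard to guess. Let $R\subseteq B_i\setminus S_i^r$, and let $F_R$ denote the forward pointers from $R$. Given $H_i$, adding $R$ to $C\cup S_i^r$ reveals exactly $F_R$, and multiplies $Q^i_{t_r}$ by at most $2^{\lambda|R|}$.

Suppose that $S_{>i}$ contains at most $1/8$ of the next level. Each vertex of $R$ then has at least $k/2$ hidden forward pointers, each with at least $2^\nu$ possible targets. By Bayes' rule, the realized value of $F_R$ satisfies
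$$P(F_R\mid\omega_{C\cup S_i^r},H_i,y_{\le t_r})\le2^{\lambda|R|-k\nu|R|/2}=2^{-3k\nu|R|/8}. \tag{12}$$
This also holds for $r=0$. In (11) and (12), the conditional probabilities are computed with the sets treated as fixed.

### B. Analysis

Throughout this subsection, fix a block $B_i$ of size $s$ in a level $\ell<\Lambda$. Fix the pointers of all earlier levels, and let $P$ be conditioned on them. Put
$$m=4ks,\qquad u=\frac{s}{k^7},\qquad b=\frac{s\nu}{k^{11}},\qquad\kappa=\frac{s\nu}{k^3},\qquad h=7\log k,$$
and let $\alpha$ be as in Lemma 2. The levels from $\ell$ onwards contain at most $m$ vertices.

Fix sets $S_j\subseteq B_j$ for $j>i$ that together contain at most $1/8$ of each level after $\ell$. Fix also a chain $S^0\subseteq\dots\subseteq S^k\subseteq B_i$. Let $E$ be the event that all levels from $\ell$ onwards are good and that Expose produces these sets, with $S_i^r=S^r$. We assume that
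$$P(E)\ge2^{-b}, \tag{13}$$
and will deduce that $|S^k\setminus S^0|\le s/16$. Write $P'=P(\cdot\mid E)$, with expectation $\mathbb E'$.

Set $S^{k+1}=B_i$ and $t_{k+1}=\tau_\ell$. For a given $r\in\{0,\dots,k+1\}$, define
$$C_r=B_{<i}\cup S_{>i}\cup S^r,\qquad U_i=B_i\setminus S^r,\qquad U_j=B_j\setminus S_j\quad(j>i),$$
and let
$$\theta_j=(\omega_{V\setminus U_{\ge j}},H_j)\qquad(j\ge i).$$
Thus $\theta_i=(\omega_{C_r},H_i)$, and $\theta_{j+1}$ determines $(\theta_j,F_j)$.

A block $B_j$ is *near* if $j\ge i$ and its level is at most $\ell+h$. The blocks after the near ones contain at most $2ku$ vertices. A time $t\ge1$ is *early* if $t\le\tau_\ell-h\nu/k^5$. In that case $\ell+h<\Lambda$, and every near block has deadline at least $t$.

Fix an early time $t\le t_r$. For $z\in\mathbb F_2^{U_{>j}}$, let $F_jz\in\mathbb F_2^{U_j}$ be the vector whose coordinate $v$ is the sum of $z$ over the hidden forward pointers of $v$. Call $z$ *heavy for $j$* if the realized value $a$ of $F_jz$ satisfies
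$$P'(F_jz=a\mid\theta_j,y_{<t})>2^{3u-|U_j|},$$
and *light* otherwise. Lemma 3 shows that the masks $F_jz$ are almost always well spread.

**Lemma 3.** Let $B_j$ be near, and let $z$ be uniform and independent of $(\omega,y_{\le T})\sim P'$. Then $z$ is heavy for $j$ with probability at most $3\cdot2^{-u}$.

*Proof.* Let $\tau=t_r$ if $j=i$, and otherwise let $\tau$ be the deadline of $B_j$. Then $\tau\ge t$. Fix a value $\eta$ of $(\theta_j,y_{\le\tau})$ with $P(E\mid\eta)\ge2^{-2b}$. By (13), the other values have total $P'$-probability at most $2^{-b}\le2^{-u}$. Since (12) holds on $E$, every value $f$ and every $R\subseteq U_j$ satisfy
$$P'(F_R=f\mid\eta)\le2^{2b-3k\nu|R|/8}. \tag{14}$$

Draw $F$ and $F'$ independently from the law of $F_j$ under $P'(\cdot\mid\eta)$. For $R\subseteq U_j$, write $F(R)$ for the set of hidden targets of $R$. By (G2), the sets $F(\{v\})$ are disjoint, and so are the sets $F'(\{v\})$. The left kernel of the matrix $F+F'$ therefore consists of the sets $R$ with $F(R)=F'(R)$, and is closed under intersections and differences. Its minimal nonempty members, which we call *atoms*, are disjoint and form a basis.

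Suppose that there are at least $u$ atoms. At least $u/2$ of them have size at most $2s/u=2k^7$. Let $R$ be the union of these small atoms. Given $F'$ and $R$, we can specify $F_R$ by giving the partition of $R$ into atoms and then one of at most $2k^8$ targets for each hidden pointer. This leaves at most
$$\big(s(2k^8)^k\big)^{|R|}\le2^{k\nu|R|/8}$$
possibilities. By (14) and a union bound over $R$, the probability of having at least $u$ atoms is at most $2^{s+2b-k\nu u/8}\le2^{-s}$. There are never more than $s$ atoms, so
$$\mathbb E_z\sum_aP'(F_jz=a\mid\eta)^2=\mathbb E_{F,F'}\,2^{-\mathrm{rank}(F+F')}\le2^{u+1-|U_j|}.$$

For each $z$, at most $2^{|U_j|-3u}$ values of $a$ make $z$ heavy, and $\eta$ determines these values. By the Cauchy–Schwarz inequality, their probability given $\eta$, averaged over $z$, is at most $\sqrt2\cdot2^{-u}$. ∎

We next remove the heavy strings from the state. For a near block define
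$$\Gamma_j=\sum_{z\text{ light for }j}|g[U_j],F_jz\rangle\otimes|z\rangle\langle z|,\qquad\sigma_j=\Gamma_j\,\pi_{U_{>j}}\,\Gamma_j^\dagger.$$
Set $\psi_j=|g[U_{\ge j}]\rangle$ for the first block after the near ones, and $\psi_j=\Gamma_j\psi_{j+1}$ for the near blocks. Lemma 4 shows that $\psi_i$ is close to the graph state and is nearly maximally mixed on average.

**Lemma 4.** For every early $t\le t_r$,
$$\mathbb E'\,\big\|\psi_i-|g[U_{\ge i}]\rangle\big\|^2\le2^{-u/2}, \tag{15}$$
$$\mathbb E'[\psi_i\psi_i^\dagger\mid\theta_i,F_i,y_{<t}]\le2^{k^2u}\sigma_i, \tag{16}$$
$$\mathbb E'[\psi_i\psi_i^\dagger\mid\theta_i,y_{<t}]\le2^{k^2u}\pi_{U_{\ge i}}. \tag{17}$$

*Proof.* The vector $\psi_i$ is obtained from the graph state by deleting the computational basis strings whose restriction is heavy for some near block. All amplitudes of a graph state have equal modulus, and there are at most $2k(h+1)$ near blocks. Hence Lemma 3 gives (15).

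Suppose that $\mathbb E'[\psi_{j+1}\psi_{j+1}^\dagger\mid\theta_{j+1},y_{<t}]\le\beta\,\pi_{U_{>j}}$. For the last near block $B_j$, this holds with $\beta=2^{2ku}$ by the dimension bound. The variables $(\theta_j,F_j,y_{<t})$ determine $\Gamma_j$, so the tower property gives
$$\mathbb E'[\psi_j\psi_j^\dagger\mid\theta_j,F_j,y_{<t}]\le\beta\,\sigma_j.$$
The states $|g[U_j],a\rangle$ form an orthonormal basis determined by $\theta_j$. The definition of lightness thus gives
$$\mathbb E'[\sigma_j\mid\theta_j,y_{<t}]\le2^{3u}\pi_{U_{\ge j}}.$$
Each near block therefore multiplies $\beta$ by at most $2^{3u}$. Since $2ku+6k(h+1)u\le k^2u$, backward induction proves (16) and (17). ∎

Conditioning on $E$ distorts the Born rule, and we account for this as follows. Let $\widetilde P_t$ be the law of $(\omega,y_{\le t})$ in which $(\omega,y_{<t})$ has law $P'$ and $y_t$ is then drawn by the Born rule. Let $D_t=D(P'\|\widetilde P_t)$ on these variables. The chain rule gives $\sum_tD_t\le D(P'\|P)\le b$.

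Put $\varepsilon_t=4m(D_t+1)/u$ for early $t$, and $\varepsilon_t=m$ for the other $t\le\tau_\ell$. For early $t$, inequality (5) shows that
$$\widetilde P_t(\mathcal A)\le2^{-u/4}\quad\Longrightarrow\quad mP'(\mathcal A)\le\varepsilon_t. \tag{18}$$
Since $T\le b$, we also have
$$\sum_{t\le\tau_\ell}\varepsilon_t\le16k^8(b+T)+\frac{mh\nu}{k^5}=O(\kappa). \tag{19}$$

In the next two proofs we use the POVM $\widehat M_y=J_{C_r}^\dagger M_yJ_{C_r}$ on $U_{\ge i}$, and the distribution
$$p_0(y)=\mathrm{Tr}(M_y\rho_{C_r})=\mathrm{Tr}(\widehat M_y\pi_{U_{\ge i}}).$$
Both are determined by $(\omega_{C_r},y_{<t})$. Lemma 5 shows that the outcomes resemble those of dephased copies, even when $H_i$ is given.

**Lemma 5.** For $0\le r\le k+1$ and $t\le t_r$,
$$\mathbb E'\log\frac{Q_t^i(C_r)}{L_t(C_r)}\le\mathbb E'\log\frac{P'(y_{\le t}\mid\theta_i)}{L_t(C_r)}=O(\kappa).$$

*Proof.* The first inequality is the nonnegativity of relative entropy. For the second bound, consider a single time $t\le t_r$, and put
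$$p(y)=\mathbb E'[\langle g|M_y|g\rangle\mid\theta_i,y_{<t}],\qquad\xi_t=\log\frac{p(y_t)}{p_0(y_t)}.$$
By (10), $\xi_t\le m$. The outcomes with $\xi_t>(k^2+1)u$ have $p_0$-probability at most $2^{-(k^2+1)u}$. If $t$ is early, apply (6) to the sum of their POVM elements. By (15) and (17),
$$\widetilde P_t\big(\xi_t>(k^2+1)u\big)\le2^{1-u}+2^{1-u/2}\le2^{-u/4}.$$
Hence (18) gives $\mathbb E'\xi_t\le(k^2+1)u+\varepsilon_t$. This is trivially true if $t$ is not early. Data processing gives
$$\mathbb E'\log\frac{P'(y_t\mid\theta_i,y_{<t})}{p(y_t)}\le D_t.$$
Add the two bounds and sum over time. By (19), the total is at most $b+T(k^2+1)u+O(\kappa)=O(\kappa)$. ∎

Dephased copies do not depend on the hidden part of $H_i$. Lemma 5 therefore implies that this part is almost unknown, so that Lemma 2 applies to the next measurement.

**Lemma 6.** For $1\le r\le k$ and $1\le t\le t_r$,
$$\mathbb E'\log\frac{\mathrm{Tr}(M_{y_t}\rho_{C_{k+1}})}{\mathrm{Tr}(M_{y_t}\rho_{C_r})}\le2\alpha+\varepsilon_t.$$

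*Proof.* Denote the logarithm by $\xi$. By (10), $\xi\le s\le m$, so we may assume that $t$ is early.

Let $\zeta=(\omega_{C_r},y_{<t})$. Let $\mu$ be the law of $H_i$ under $P'$ given $\zeta$, and let $\mu_0$ be its law under $P$ given $\omega_{C_r}$. Consider the reference law $P(\theta_i)L_{t-1}(C_r)$ for $(\theta_i,y_{<t})$. By (13) and Lemma 5, the relative entropy of $P'$ from this law is at most $b+O(\kappa)$. Under the reference law, $H_i$ given $\zeta$ has law $\mu_0$. The chain rule therefore gives
$$\mathbb E'D(\mu\|\mu_0)=O(\kappa).$$

Let $\mathcal B$ be the event that $\mu(H_i)\le2^{s\nu/(2k^2)}\mu_0(H_i)$. The negative part of $\log(\mu/\mu_0)$ has $\mu$-expectation at most $1$. Markov's inequality thus gives
$$P'(\mathcal B^c)=O(1/k). \tag{20}$$
The law $\mu$ is supported on configurations that satisfy (G1), and $K\le2^s$ by (4). For every state $\sigma$ determined by $\zeta$, Lemma 2 now gives
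$$\mathbb E'[\mathbf 1_{\mathcal B}\,K(\sigma,g[U_i])\mid\zeta]\le2^\alpha+2^{s-s\nu/(2k^2)}\le2^{\alpha+1}. \tag{21}$$

Put $p_1(y)=\mathrm{Tr}(\widehat M_y\sigma_i)$. For $z\in\mathbb F_2^{U_{>i}}$, let $M_{y,z}=\langle z|\widehat M_y|z\rangle$, which is a positive operator on $U_i$. We omit terms with zero denominator below. Since $p_0(y)=2^{-|U_i|}\,\mathbb E_z\mathrm{Tr}M_{y,z}$, the Cauchy–Schwarz inequality gives
$$\frac{p_1(y)^2}{p_0(y)}\le2^{|U_i|}\,\mathbb E_z\left[\mathbf 1[z\text{ light for }i]\,\frac{\langle g[U_i],F_iz|M_{y,z}|g[U_i],F_iz\rangle^2}{\mathrm{Tr}M_{y,z}}\right].$$
Average over $F_i$ given $(\zeta,H_i)$, that is, given $(\theta_i,y_{<t})$. By lightness and (3), the result is at most
$$2^{3u-|U_i|}\,\mathbb E_z\left[\mathrm{Tr}(M_{y,z})\,K\!\left(\frac{M_{y,z}}{\mathrm{Tr}M_{y,z}},\,g[U_i]\right)\right].$$
The operators $M_{y,z}$ are determined by $\zeta$. Applying (21) and summing over $y$, we obtain
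$$\mathbb E'\left[\mathbf 1_{\mathcal B}\sum_y\frac{p_1(y)^2}{p_0(y)}\right]\le2^{3u+\alpha+1}. \tag{22}$$

Let $Y$ be the set of outcomes with $\xi>3\alpha/2$. It is determined by $(\theta_i,F_i,y_{<t})$, and $p_0(Y)\le2^{-3\alpha/2}$. By (22) and the Cauchy–Schwarz inequality,
$$\mathbb E'[\mathbf 1_{\mathcal B}\,p_1(Y)]\le2^{(3u+1)/2-\alpha/4}.$$
Now (6), (15) and (16) give
$$\widetilde P_t(\mathcal B,\ y_t\in Y)\le2^{1+k^2u+(3u+1)/2-\alpha/4}+2^{1-u/2}\le2^{-u/4}.$$
By (18) and (20), $\mathbb E'\xi\le3\alpha/2+\varepsilon_t+O(s/k)\le2\alpha+\varepsilon_t$. ∎

Each vertex selected in step 7 costs order $\lambda$ bits, while each copy supplies order $\alpha$ bits. Lemma 7 compares the two.

**Lemma 7.** Under assumption (13), $|S^k\setminus S^0|\le s/16$.

*Proof.* Put $\Phi(r,t)=\mathbb E'\log L_t(C_r)$, which is finite by (10). For $r'\le r$, the likelihood $L_t(C_{r'})$ is a probability distribution on $y_{\le t}$ once $(\omega_{C_r},H_i)$ is given. Its ratio to $Q_t^i(C_r)$ thus has $P$-expectation at most $1$. Jensen's inequality and (13) give
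$$\Phi(r',t)\le\mathbb E'\log Q_t^i(C_r)+b. \tag{23}$$

Let $n_r=|S^r\setminus S^{r-1}|$. Take expectations in (11), using Lemma 5 for the numerator and (23) for the denominator. This gives
$$\lambda n_r\le\Phi(r,t_r)-\Phi(r-1,t_r)+O(\kappa).$$
By (10), each copy contributes at most $n_r$ to this difference. Since $t_r-t_{r-1}\le\lambda/2$,
$$\lambda n_r/2\le\Phi(r,t_{r-1})-\Phi(r-1,t_{r-1})+O(\kappa). \tag{24}$$

Define $\Psi_r=\Phi(k+1,t_r)-\Phi(r,t_r)$. Summing Lemma 6 over $t_{r-1}<t\le t_r$ and using (19), we get
$$\Psi_r\le\Phi(k+1,t_{r-1})-\Phi(r,t_{r-1})+2\alpha(t_r-t_{r-1})+O(\kappa).$$
Together with (24), this gives
$$\Psi_r\le\Psi_{r-1}-\lambda n_r/2+2\alpha(t_r-t_{r-1})+O(\kappa).$$
We have $\Psi_0=0$. Inequality (23) with $(r',r)=(k,k+1)$ and Lemma 5 with $r=k+1$ give $\Psi_k\ge-O(\kappa)$. Summing over $r=1,\dots,k$, we conclude that
$$\frac{k\nu}{16}\,|S^k\setminus S^0|\le2\alpha T+O(k\kappa)\le\frac{k\nu s}{2^{10}}+O\!\left(\frac{s\nu}{k^2}\right).$$
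The claim follows for large $k$. ∎

## V. Converse bound

We now apply Lemma 7 to all blocks, and then allow a quantum memory.

**Theorem 8.** There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\log n\ge d^{14}$ with $nd$ even, and put $\gamma=2^{-d^7}$. There is a distribution on $G_{n,d}$ such that every adaptive single-copy algorithm with at most $\gamma n$ qubits of memory and
$$N\le\frac{c\,d^2\log n}{\log^2d}$$
copies identifies the graph with probability at most $n^{-\gamma n}$.

*Proof.* Draw $\omega$ conditioned on all levels being good, and pad $g(\omega)$ as in Lemma 1. Since $k>d/10$ and $\nu>\frac14\log n$, it suffices to treat algorithms that use $T$ copies. Put $b_0=s_\Lambda\nu/k^{11}$. Suppose first that the algorithm has no quantum memory.

Consider the event that Expose selects more than $1/8$ of some level, and let $\ell$ be the last such level. Then $\ell<\Lambda$. By (G3), the sets $S_i^0$ cover at most $1/16$ of level $\ell$. Some block $B_i$ of that level must therefore satisfy $|S_i^k\setminus S_i^0|>s/16$, where $s=s_\ell$.

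Fix $i$ and the pointers of the earlier levels. There are at most $2^{4ks}(k+2)^s\le2^{5ks}$ choices for the sets $S_j$ with $j>i$ and the chain in $B_i$. By Lemma 7, every choice of the kind just described has $P(E)<2^{-b}$. By Lemma 1, the levels from $\ell$ onwards are all good with probability at least $2^{-14k^2s}$. Since $b\ge k^3s$, block $B_i$ contributes a conditional probability of at most
$$2^{5ks+14k^2s-b}\le2^{-b/2}\le2^{-b_0/2}.$$
The event under consideration thus has probability at most $2k\Lambda\,2^{-b_0/2}$.

Outside this event, some block $B_i$ of the first level has $|B_i\setminus S_i|\ge s_1/2$. Fix $i$ and the sets $S_j$ for $j\ge i$, and put $R=B_i\setminus S_i$. Condition on $(\omega_{B_{<i}\cup S_{\ge i}},H_i,y_{\le T})$, which determines the output. By (G2), at most $(k!)^{|R|}$ values of $F_R$ are compatible with goodness and a correct output. Since $\tau_1=T$, inequality (12) applies to each value for which Expose can produce the fixed sets.

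The $P$-probability that all levels are good, these sets are produced and the output is correct is therefore at most
$$\big(k!\,2^{-3k\nu/8}\big)^{|R|}\le2^{-k\nu s_1/8}.$$
Sum over the at most $2k\cdot2^{4ks_1}$ choices, and divide by the probability of goodness, which is at least $2^{-14k^2s_1}$. The result is at most $2^{-b_0}$. Altogether, an algorithm without memory succeeds with probability at most $2^{-b_0/3}$.

Now let the algorithm have $q\le\gamma n$ qubits of memory. Before each copy arrives, apply a uniformly random Pauli operator to the memory and forget which one was applied. The memory becomes maximally mixed and independent of the past, so the modified algorithm needs no memory. With probability $4^{-qT}$, all the applied operators are the identity. The original algorithm therefore succeeds with probability at most $2^{2qT-b_0/3}$.

Finally, $s_\Lambda\ge n2^{-k^7}/(32kd)$, so $\gamma n\le s_\Lambda/(24k^{13})$ for large $d$. It follows that $2qT\le b_0/12$ and $\gamma n\log n\le b_0/4$. The success probability is at most $2^{-b_0/4}\le n^{-\gamma n}$. ∎

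**Remark 9.** Fix a large $d$ and let $n$ grow. By Theorem 8 and [8], the number of copies needed with $o(n)$ qubits of memory lies between $\Omega(d^2\log n/\log^2d)$ and $O(d^2\log n)$. With $n$ qubits of memory it is $\Theta(d\log n)$ [7], [8]. Distinct graph states have overlap at most $1/2$ in modulus, so the converse also holds for tomography to trace distance $0.4$. It holds as well when a fixed noise channel acts on each copy, because the channel can be absorbed into the measurement.

## VI. Discussions

For bounded degree, adaptivity, entanglement within a copy and a sublinear quantum memory can together improve on the product measurements of [8] by at most a factor $O(\log^2d)$. We have not determined whether they give any unbounded improvement. The factor $\log^2d$ comes from counting tame vectors in Lemma 2. For nonadaptive single-qubit Pauli measurements, the bound of [9] has no such loss and covers larger degrees.

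We have not optimized $\gamma$ or the condition $\log n\ge d^{14}$. Some restriction on the degree is necessary, since the $O(n)$-copy algorithm of [6] violates (2) when $d$ is much larger than $\sqrt{n\log n}$. Our proof needs $\log n$ to exceed a power of $d$ for two reasons: it uses polynomially many levels of geometrically decreasing size, and it takes a union bound over the selected sets. The adaptive single-copy complexity when $d$ is a small power of $n$ remains open, as does the tradeoff for memories between $\gamma n$ and $n$ qubits.
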